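\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\title{Robustness of model based ANCOVA tests in randomised trials with several arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\etal}{\textit{et al }}
\newcommand\ci{\perp\!\!\!\perp}
\newcommand{\med}{\operatorname{med}}
\newcommand{\cH}{\mathcal H}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\maketitle

\begin{abstract}
In a two arm trial, ANCOVA inferences based on the pooled residual variance remain valid under arbitrary misspecification exactly when randomisation is equal. With more arms the F-test loses this property, even under equal randomisation. We ask whether some other test based on the pooled variance keeps it. Among two sided convex tests of equality of all treatment means, one with a robust p-value exists if and only if randomisation is equal and the number of arms is even. Its statistic can be taken to be the mean absolute deviation of the adjusted means about their median, and up to scale this is the only robust norm that treats the arms symmetrically. The proof rests on a new inequality: for an even number of independent centred normal variables with given total variance, the mean deviation about the median is stochastically largest when the variances are equal. If only one significance level is required, then with four, six or any larger even number of arms some inequality in the randomisation can be tolerated, which is never so with two.
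\end{abstract}

\section{Introduction}
The model based standard errors reported by ANCOVA use a single residual variance, pooled over the treatment arms. Wang \etal showed that in a two arm trial with equal randomisation the resulting inferences are asymptotically valid however wrong the linear model is \cite{wang}. Bartlett showed that this fails for every other randomisation ratio \cite{bartlett}.

Many trials have more than two arms, and for these equal randomisation is not enough. Box found that unequal variances distort the F-test even when group sizes are equal \cite{box}. Ding \& Dasgupta and Wu \& Ding reached the same conclusion for randomisation tests based on F and related statistics \cite{dingdasgupta,wuding}. The established remedy is to give up pooling and estimate a variance in each arm, through a sandwich estimator \cite{ye} or a studentised permutation test \cite{chung,dingdasgupta,wuding}.

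These results leave open whether the fault lies with the pooled variance or with the sum of squares that it is used to scale. With two arms the distinction does not arise, since there is essentially one way to measure the distance between two means. With more arms there are many. In this article we ask for which numbers of arms, and which randomisation probabilities, some model based test of equal treatment means has the robustness found by Wang \textit{et al}. We determine these designs completely, and find that the answer depends on the parity of the number of arms. We also identify the test.

\section{Model based ANCOVA tests with several arms}
We extend the setting of \cite{wang,bartlett} to $K\geq2$ arms. The data are $n$ i.i.d.\ copies of $(\mathbf W,A,Y)$. The treatment $A\in\{1,\dots,K\}$ has $P(A=a)=\pi_a>0$ and satisfies $A\ci\mathbf W$. The $k$ baseline covariates $\mathbf W$ are bounded with nonsingular covariance matrix, and $E(Y^2)<\infty$. Write $\mu_a=E(Y|A=a)$. ANCOVA fits the working model
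\begin{equation}
E(Y|A,\mathbf W)=\theta_A+\beta^T\mathbf W \label{model}
\end{equation}
by least squares, giving $\hat\theta=(\hat\theta_1,\dots,\hat\theta_K)^T$, $\hat\beta$ and the residual mean square $s^2$. We do not assume that \eqref{model} holds. With $\underline\beta$ the probability limit of $\hat\beta$, let
\[
v_a=Var(Y-\underline\beta^T\mathbf W|A=a),\qquad \sigma^2=\sum_a\pi_av_a,\qquad r_a=v_a/\sigma^2,
\]
where we assume $\sigma^2>0$. The vector $r$ of relative variances can be any point of
\[
\mathcal R=\Big\{r:\ r_a\geq0,\ \sum_a\pi_ar_a=1\Big\}.
\]

Let $\cH=\{x\in\mathbb R^K:\sum_ax_a=0\}$ be the space of contrasts and $J$ the orthogonal projection onto it. A standard argument, recalled in the Supporting Information (see also \cite{ye}), gives
\begin{equation}
\frac{\sqrt n\,J(\hat\theta-\mu)}{s}\xrightarrow{d}X_r=J\Big(\sqrt{r_1/\pi_1}\,Z_1,\dots,\sqrt{r_K/\pi_K}\,Z_K\Big)^T, \label{limit}
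\end{equation}
with $Z_1,\dots,Z_K$ independent standard normal. Model based inference proceeds as though $r=\mathbf 1=(1,\dots,1)^T$.

It is helpful to look first at a single contrast $c^T\mu$, with $0\neq c\in\cH$. Its estimator has asymptotic variance $\sigma^2\sum_ac_a^2r_a/\pi_a$. This equals the model based value for all $r\in\mathcal R$ if and only if $c_a^2/\pi_a^2$ does not depend on $a$, that is,
\begin{equation}
\pi_a=|c_a|\Big/\sum_b|c_b|,\qquad a=1,\dots,K. \label{copt}
\end{equation}
Comparisons of this kind between model based and true variances are well known; see \cite{lu} for balanced factorial designs and \cite{hounyo} for general regression contrasts. We note that \eqref{copt} is also the classical optimal allocation, which minimises $\sum_ac_a^2/\pi_a$ \cite{elfving}. Thus the probability $1/2$ in a two arm trial is special because it is optimal, and unequal randomisation can be the robust choice. For the three arm non-inferiority contrast $\mu_1-0.8\mu_2-0.2\mu_3$ \cite{pigeot}, the model based standard error is robust under 5:4:1 randomisation, whereas under 1:1:1 the true variance can be $1.79$ times the reported one. A given design satisfies \eqref{copt} for some contrast exactly when its arms can be divided into two sets, each of total probability $1/2$. We call such a design \emph{divisible}.

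We now turn to the hypothesis $H_0:\mu_1=\dots=\mu_K$. By a \emph{statistic} we mean a convex function $G:\cH\to[0,\infty)$ with $G(-x)=G(x)$, which vanishes at $x=0$ and nowhere else. The corresponding test rejects for large values of $G(U_n)$, where $U_n=\sqrt nJ\hat\theta/s$. The large sample forms of the F-test, Tukey's range test and the two sided Dunnett test are all of this type. The \emph{model based p-value} $p_n$ is computed from the multivariate t distribution which $U_n$ would have under $H_0$, given treatments and covariates, if \eqref{model} held with homoscedastic normal errors. Under that model it is therefore exact.

We call $G$ \emph{robust at level $\alpha$} if $\limsup_nP(p_n\leq\alpha)\leq\alpha$ for every distribution satisfying $H_0$ and the assumptions above. We call it \emph{robust} if this holds for every $0<\alpha<1$, so that the p-value itself is asymptotically valid. Finally, let
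\[
D(x)=\sum_{a=1}^K|x_a-\med(x)|,
\]
which is a norm on $\cH$. Our main result, proved like the others in the Supporting Information, is the following.

\begin{thm}\label{main}
A robust statistic exists if and only if $K$ is even and $\pi_1=\dots=\pi_K=1/K$. In that case $D$ is robust. Moreover, every norm on $\cH$ that is invariant under permutations of the arms, and is robust at all sufficiently small levels, is then a multiple of $D$.
\end{thm}

For $K=2$ this is the dichotomy of Wang \etal and Bartlett. For larger $K$ the two conditions have different sources. Validity of large p-values forces the design to minimise the generalised variance of the contrasts, and hence to be equal. Validity of small p-values forces it to be optimal for some single contrast, and hence to be divisible.

When $K$ is even, $D(x)$ is the sum of the largest $K/2$ coordinates minus the sum of the smallest $K/2$. Equivalently,
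\begin{equation}
D(x)=\max\Big\{\sum_a\epsilon_ax_a:\ \epsilon_a=\pm1,\ \sum_a\epsilon_a=0\Big\}. \label{splits}
\end{equation}
The test therefore considers all the ways of merging the arms into a 1:1 trial, and takes the largest difference. Each of these differences has a robust standard error, by \eqref{copt}. Their correlations, however, depend on the unknown $r$. The next theorem shows that the correlations assumed by the working model are the least favourable ones.

\begin{thm}\label{ineq}
Let $K$ be even, and let $\xi_1,\dots,\xi_K$ be independent with $\xi_a\sim N(0,w_a)$, $w_a\geq0$. For every $t>0$, $P(D(\xi)\leq t)$ is a Schur-convex function of $(w_1,\dots,w_K)$. In particular, with $\bar w=\sum_aw_a/K$,
\[
P\big(D(\xi)>t\big)\leq P\big(\sqrt{\bar w}\,D(Z)>t\big).
\]
\end{thm}

For $K=4$ the splits in \eqref{splits} are, up to sign, the three orthogonal contrasts of a $2\times2$ factorial, and the last inequality follows from that of \v Sid\'ak \cite{sidak67}. \v Sid\'ak's inequality similarly gives a robust statistic whenever a Hadamard matrix of order $K$ exists, although for $K>4$ that statistic depends on how the arms are labelled. It does not give Theorem \ref{ineq} for any $K\geq6$, because the splits are then correlated under the working model, and there are no Hadamard matrices of orders $6,10,14,\dots$. Theorem \ref{ineq} is similar in spirit to Hayter's theorem on the Tukey--Kramer procedure \cite{hayter}, in which the variance ratios are known, and to stochastic inequalities for weighted sums \cite{yu}, in which there is no median to couple the terms. The distribution of $D$ under equal variances was studied by Nair \cite{nair}.

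To illustrate, suppose randomisation is equal and one arm accounts for almost all of the residual variance. With three, four and six arms, the asymptotic type I error of the nominal 5\% F-test then approaches 8.3\%, 10.7\% and 13.7\%, and that of Tukey's test approaches 5.6\%, 6.9\% and 10.0\%. With four or six arms, that of the test based on $D$ cannot exceed 5\% under any misspecification. The result also provides confidence intervals. Let $t_{n,\alpha}$ be the model based critical value of $D(U_n)$. Since $|c^Tx|\leq D(x)\max_a|c_a|$ for $c\in\cH$, it follows from \eqref{limit} and Theorem \ref{ineq} that, with an even number of equally likely arms, the intervals
\[
c^T\hat\theta\pm t_{n,\alpha}\,s\max_a|c_a|/\sqrt n
\]
cover all contrasts $c^T\mu$ simultaneously with asymptotic probability at least $1-\alpha$.

A trial protocol usually fixes one significance level. Our last theorem concerns this weaker requirement.

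\begin{thm}\label{level}
\begin{enumerate}
\item[(a)] If some $\pi_a$ exceeds $1/2$, no statistic is robust at any level.
\item[(b)] If the design is not divisible, there is an $\alpha_0>0$ such that no statistic is robust at any level $\alpha\leq\alpha_0$. With three equally likely arms, no statistic is robust at the 5\% level.
\item[(c)] Let $K\geq4$ be even and fix $0<\alpha<1$. For all randomisation probabilities in some neighbourhood of $(1/K,\dots,1/K)$, there is a norm which is robust at level $\alpha$.
\end{enumerate}
\end{thm}

Every unequal two arm design falls under (a), which explains why Bartlett's negative result has no exceptions. Part (c) shows that this sensitivity to the randomisation ratio does not persist with a larger even number of arms.

\section{Discussion}
The robustness of the equally randomised two arm ANCOVA extends to every even number of equally likely arms, provided the sum of squares between arms is replaced by the sum of absolute deviations from the median. Within the class of two sided convex tests it extends to no other design.

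There is a consequence for permutation tests. Without covariates, the finite population central limit theorem \cite{liding} shows that under $H_0$ the permutation distribution of $\sqrt nJ\hat\theta$ converges to the law of $\sigma X_{\mathbf 1}$. Its sampling distribution converges to that of $\sigma X_r$. With an even number of equally likely arms, the permutation test based on $D(\hat\theta)$ is therefore exact when treatment has no effect at all, and asymptotically valid when only the means are equal. In \cite{chung,dingdasgupta,wuding} this pair of properties is obtained by studentising with arm specific variances, whereas here no variance is estimated.

The test based on $D$ is conservative when $K\geq4$ and the residual variances differ, and it can then be less powerful than a sandwich based test. At small levels little can be gained by another choice of $G$. Let $z_q=\Phi^{-1}(q)$. Under equal randomisation, the proof of Theorem \ref{level}(b) shows that the limiting acceptance region of every statistic robust at level $\alpha$ contains $\{D\leq Kz_{1-\alpha/2}\}$. By \eqref{splits} and Bonferroni's inequality, the limiting critical value of $D$ is at most $Kz_{1-\alpha/N}$, where $N=\binom K{K/2}$. The ratio of these two bounds tends to one as $\alpha\to0$.

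Our robustness results are asymptotic, with $K$ and $k$ fixed, and assume simple randomisation. Theorem \ref{level} is not a full classification at a given level. In particular, we do not know for which odd $K\geq5$ the statistic $D$ is robust at the 5\% level under equal randomisation.

\section*{Supporting Information}
We write $e_a$ for the $a$th coordinate vector and $\Sigma_r$ for the covariance of $X_r$, regarded as an operator on $\cH$.

\subsection*{Reduction to a normal problem}
The least squares estimators converge to the coefficients $(\underline\theta,\underline\beta)$ of the population regression. The residual $\varepsilon=Y-\underline\theta_A-\underline\beta^T\mathbf W$ satisfies $E(\varepsilon|A)=0$. Hence $\underline\theta_a=\mu_a-\underline\beta^TE(\mathbf W)$, $E(\varepsilon^2|A=a)=v_a$ and $s^2\xrightarrow{P}\sigma^2$. With bars denoting means within arms,
\[
\hat\theta_a-\underline\theta_a=\bar\varepsilon_a-(\hat\beta-\underline\beta)^TE(\mathbf W)-(\hat\beta-\underline\beta)^T\{\bar{\mathbf W}_a-E(\mathbf W)\}.
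\]
The second term is common to all arms and is removed by $J$. The third is $o_P(n^{-1/2})$ because $A\ci\mathbf W$. The central limit theorem now gives \eqref{limit}. Every $r\in\mathcal R$ occurs under $H_0$, for example when $Y|A,\mathbf W\sim N(0,r_A)$.

The reference t distribution has $n-K-k$ degrees of freedom and scale matrix
\[
nJ\{\operatorname{diag}(1/n_a)+BS^{-1}B^T\}J.
\]
Here $n_a$ is the size of arm $a$, $B$ has rows $\bar{\mathbf W}_a^T$, and $S$ is the within arm matrix of sums of squares and products of $\mathbf W$. Since $JB\xrightarrow{P}0$ and $S/n\xrightarrow{P}Var(\mathbf W)$, the reference distribution converges to the law of $X_{\mathbf 1}$.

A statistic $G$ is continuous and strictly increasing along rays from the origin. Thus $G(X_r)$ has a continuous distribution for each $r\in\mathcal R$, and the distribution function of $G(X_{\mathbf 1})$ is strictly increasing on $(0,\infty)$. The model based critical value therefore converges in probability to the $1-\alpha$ quantile $t_\alpha$ of $G(X_{\mathbf 1})$. It follows that $G$ is robust at level $\alpha$ if and only if $C=\{x\in\cH:G(x)\leq t_\alpha\}$ satisfies
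\begin{equation}
P(X_r\in C)\geq P(X_{\mathbf 1}\in C)=1-\alpha\qquad\text{for all }r\in\mathcal R. \label{robust}
\end{equation}
The set $C$ is compact, convex and symmetric, and has the origin in its interior.

We shall also use that, for any $K$,
\begin{equation}
\{x\in\cH:D(x)\leq t\}=\operatorname{conv}\{\pm tJe_1,\dots,\pm tJe_K\}. \label{hull}
\end{equation}
This holds because $D(Je_a)=1$, and $x=\sum_a\{x_a-\med(x)\}Je_a$ for $x\in\cH$.

\subsection*{Proof of Theorem 1}
\emph{Sufficiency.} Let $K$ be even and $\pi_a=1/K$. The variances $r_a/\pi_a$ in \eqref{limit} sum to $K^2$ for every $r\in\mathcal R$, and $D(Jx)=D(x)$. So \eqref{robust} holds for $G=D$ at every level by Theorem \ref{ineq}, which is proved independently below.

\emph{Randomisation must be equal.} Let $G$ be robust, and let all $r_a$ be positive. As $\alpha\to1$ the sets $C$ shrink to the origin. The ratio $P(X_r\in C)/P(X_{\mathbf 1}\in C)$ then tends to the ratio of the densities at the origin, which is $(\det\Sigma_{\mathbf 1}/\det\Sigma_r)^{1/2}$. Thus $\det\Sigma_r$ is maximised at $r=\mathbf 1$. For positive $d_a$, the determinant of $J\operatorname{diag}(d_a)J$ on $\cH$ is $K^{-1}\prod_ad_a\sum_ad_a^{-1}$, so
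\[
\log\det\Sigma_r=\text{constant}+\sum_a\log r_a+\log\sum_a\frac{\pi_a}{r_a}.
\]
The derivative with respect to $r_a$ at $r=\mathbf 1$ is $1-\pi_a$. At a maximum subject to $\sum_a\pi_ar_a=1$ this must be proportional to $\pi_a$, so the $\pi_a$ are equal.

\emph{The design must be divisible.} Call $c\in\cH$ standardised if $Var(c^TX_{\mathbf 1})=\sum_ac_a^2/\pi_a=1$. For such $c$,
\begin{equation}
\max_{r\in\mathcal R}Var(c^TX_r)=\max_a\frac{c_a^2}{\pi_a^2}\geq\sum_a\pi_a\frac{c_a^2}{\pi_a^2}=1, \label{maxvar}
\end{equation}
with equality only if $|c_a|=\pi_a$ for all $a$. Suppose the design is not divisible. Then equality is impossible, and by compactness the left side of \eqref{maxvar} is at least some $\lambda^2>1$ for all standardised $c$.

Let $\|x\|^2=x^T\Sigma_{\mathbf 1}^{-1}x$ on $\cH$. Given $G$ and $\alpha$, let $R$ be the radius of the largest ball in this norm which is centred at the origin and contained in $C$. A supporting hyperplane of $C$ at a point where the ball touches its boundary gives a standardised $c$ with $c^Tx\leq R$ on $C$. Hence
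\[
1-\Phi(R)\leq\alpha\leq P(\chi^2_{K-1}>R^2),\qquad \max_{r\in\mathcal R}P(X_r\notin C)\geq1-\Phi(R/\lambda).
\]
As $\lambda>1$, there is an $R_0$, depending only on the design, such that $1-\Phi(R/\lambda)>P(\chi^2_{K-1}>R^2)$ for all $R\geq R_0$. If $\alpha\leq\alpha_0=1-\Phi(R_0)$, then $R\geq R_0$ and \eqref{robust} fails. A robust statistic therefore requires a divisible design, and an equal design is divisible only if $K$ is even.

\emph{Uniqueness.} Let $K$ be even and $\pi_a=1/K$. Let $G$ be a permutation invariant norm which is robust at all small levels, scaled so that $\max_{\|x\|=1}G(x)=1$. Then
\begin{equation}
P(G(X_r)>t)\leq P(G(X_{\mathbf 1})>t)\leq P(\chi^2_{K-1}>t^2) \label{tail}
\end{equation}
for all $r\in\mathcal R$ and all large $t$. As above, there is a standardised $c$ with $c^Tx\leq G(x)$ for all $x\in\cH$. By \eqref{tail}, $Var(c^TX_r)\leq1$ for every $r$, so \eqref{maxvar} gives $|c_a|=1/K$ for all $a$. Permuting the coordinates of $c$ and using \eqref{splits}, we obtain $G\geq D/K$.

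Next take $r=Ke_a$, for which $X_r=KZ_aJe_a$. Now \eqref{tail} gives $G(Je_a)\leq1/K$, and so $G\leq D/K$ by \eqref{hull}. Thus $G=D/K$.

\subsection*{Proof of Theorem 2}
We vary two of the variances while holding their sum fixed. The other variables enter only through their two middle order statistics and their own value of $D$. The following lemma provides the information needed about these.

\begin{lem}\label{median}
Let $\ell\geq1$, and let $\eta_1,\dots,\eta_{2\ell}$ be independent centred normal variables with positive variances and order statistics $\eta_{(1)}<\dots<\eta_{(2\ell)}$. Then $(\eta_{(\ell+1)},D(\eta))$ has a density $g$ such that
\[
g(x,\tau)>g(x',\tau)\qquad\text{whenever }x'<-|x|\text{ and }\tau>0.
\]
\end{lem}

\noindent\emph{Proof.} Let $f_c$ be the density of $\eta_c$. For fixed $x$, define functions of $y\geq0$ by
\[
u_c(y)=f_c(x+y),\qquad d_c(y)=f_c(x-y).
\]
For a nonempty index set $I$ and a subset $E\subseteq I$, let $q^I_E(x,\tau)$ be the convolution on $[0,\infty)$ of the $u_c$, $c\in E$, and the $d_c$, $c\in I\setminus E$, evaluated at $\tau$. For $i+j=|I|$, put
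\[
h^I_{i,j}(x,\tau)=\sum_{E\subseteq I,\ |E|=i}q^I_E(x,\tau).
\]
This is the density at $\tau$ of $\sum_{c\in I}|\eta_c-x|$, on the event that $i$ of these variables lie above $x$ and $j$ lie below. Since $D(\eta)=\sum_c|\eta_c-\eta_{(\ell+1)}|$, summing over the index $b$ of the variable equal to $\eta_{(\ell+1)}$ gives
\begin{equation}
g(x,\tau)=\sum_{b=1}^{2\ell}f_b(x)\,h^{I_b}_{\ell-1,\ell}(x,\tau),\qquad I_b=\{1,\dots,2\ell\}\setminus\{b\}. \label{density}
\end{equation}

If $x\leq0$, then $u_c\geq d_c$ pointwise, so $q^I_E\leq q^I_{E'}$ whenever $E\subset E'$. We sum this over all such pairs with $|E|=i$ and $|E'|=i+1$. Each $E$ occurs $j$ times and each $E'$ occurs $i+1$ times. Hence
\begin{equation}
j\,h^I_{i,j}(x,\tau)\leq(i+1)\,h^I_{i+1,j-1}(x,\tau),\qquad x\leq0. \label{count}
\end{equation}

Now fix $I$ with $|I|=2\ell-1$, and write $h=h^I_{\ell-1,\ell}$. Changing the sign of $x$ interchanges $u_c$ and $d_c$. So \eqref{count} with $(i,j)=(\ell-1,\ell)$ gives
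\begin{equation}
h(x,\tau)\leq h^I_{\ell,\ell-1}(x,\tau)=h(-x,\tau),\qquad x\leq0. \label{reflect}
\end{equation}

We next show that $h(x,\tau)$ is nondecreasing in $x$ for $x\leq0$. When $\ell=1$ it equals $f_c(x-\tau)$ for the single $c\in I$, and the claim is clear. Let $\ell\geq2$ and fix $E$ with $|E|=\ell-1$. Write $q=q^I_E$, and let $q_{-c}$ be the same convolution with factor $c$ omitted. For smooth functions on $[0,\infty)$ we have
\[
(F_1*F_2)'=F_1'*F_2+F_1(0)F_2.
\]
Also $\partial_xu_c=u_c'$, $\partial_xd_c=-d_c'$ and $u_c(0)=d_c(0)=f_c(x)$. The contribution of factor $c$ to $\partial_xq$ is therefore
\begin{align}
(\partial_xu_c)*q_{-c}&=\partial_\tau q-f_c(x)q_{-c},&&c\in E, \label{up}\\
(\partial_xd_c)*q_{-c}&=-\partial_\tau q+f_c(x)q_{-c},&&c\in I\setminus E. \label{down}
\end{align}
There are $\ell-1$ terms of the first kind and $\ell$ of the second, so
\[
\partial_xq=-\partial_\tau q+\sum_{c\in I\setminus E}f_c(x)q_{-c}-\sum_{c\in E}f_c(x)q_{-c}.
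\]
For $x\leq0$ the left side of \eqref{down} is nonnegative, since $f_c'(x-y)\geq0$. Averaging \eqref{down} over its $\ell$ indices gives $-\partial_\tau q\geq-\ell^{-1}\sum_{c\in I\setminus E}f_c(x)q_{-c}$. Substituting this and summing over $E$, we find
\[
\partial_xh\geq\sum_{c\in I}f_c(x)\left\{\frac{\ell-1}{\ell}\,h^{I\setminus\{c\}}_{\ell-1,\ell-1}-h^{I\setminus\{c\}}_{\ell-2,\ell}\right\}.
\]
Each expression in braces is nonnegative, by \eqref{count} with $(i,j)=(\ell-2,\ell)$. This proves the monotonicity.

If $x'<-|x|$, monotonicity and \eqref{reflect} give $0<h(x',\tau)\leq h(-|x|,\tau)\leq h(x,\tau)$. Since also $f_b(x')<f_b(x)$ for each $b$, the lemma follows from \eqref{density}.\hfill$\square$

\medskip
We now prove the theorem. If $K=2$, the law of $D(\xi)=|\xi_1-\xi_2|$ depends only on $w_1+w_2$. So let $K=2\ell+2$ with $\ell\geq1$. By continuity we may assume that all $w_a>0$. The probability in question is symmetric in $w$, and any vector majorised by $w$ is reached from it by permutations and finitely many steps which move two coordinates closer together with their sum fixed \cite{moa}. It is therefore enough to show that the probability is nondecreasing in $w_1-w_2\geq0$, when $w_1+w_2$ and $w_3,\dots,w_K$ are fixed.

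Rescale so that $w_1+w_2=1$, and put $\rho=w_1-w_2\in[0,1)$. Then $S_+=\xi_1+\xi_2$ and $S_-=\xi_1-\xi_2$ have the standard bivariate normal density $\phi_\rho$ with correlation $\rho$. They are independent of $\eta=(\xi_3,\dots,\xi_K)$. In \eqref{splits}, the signs attached to $\xi_1$ and $\xi_2$ are opposite, both positive, or both negative. Maximising over the other signs in each case gives
\[
D(\xi)=D(\eta)+\max\big\{|S_-|,\ S_+-2\eta_{(\ell+1)},\ 2\eta_{(\ell)}-S_+\big\}.
\]
With $T=t-D(\eta)$, the event $D(\xi)\leq t$ is thus
\[
|S_-|\leq T,\qquad 2\eta_{(\ell)}-T\leq S_+\leq2\eta_{(\ell+1)}+T.
\]

For $y>0$ and real $b$, define
\[
F_\rho(y,b)=\int_0^b\int_{-y}^y\phi_\rho(s_+,s_-)\,ds_-\,ds_+,
\]
and set $F_\rho(y,b)=0$ for $y\leq0$. This function is odd in $b$. Since $\eta$ and $-\eta$ have the same law, so do $(T,-\eta_{(\ell)})$ and $(T,\eta_{(\ell+1)})$. Writing $\psi(\rho)=P(D(\xi)\leq t)$, we obtain
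\[
\psi(\rho)=E\big\{F_\rho(T,T+2\eta_{(\ell+1)})-F_\rho(T,2\eta_{(\ell)}-T)\big\}=2E\big\{F_\rho(T,T+2\eta_{(\ell+1)})\big\}.
\]

As is usual in proofs of normal comparison inequalities, we differentiate using Plackett's identity $\partial\phi_\rho/\partial\rho=\partial^2\phi_\rho/\partial s_+\partial s_-$ \cite{plackett}. For $y>0$ it gives
\begin{align*}
\kappa_\rho(y,b):=\frac{\partial F_\rho(y,b)}{\partial\rho}&=\phi_\rho(b,y)-\phi_\rho(b,-y)\\
&=2\phi_\rho(0,0)\exp\left\{-\frac{b^2+y^2}{2(1-\rho^2)}\right\}\sinh\left(\frac{\rho by}{1-\rho^2}\right).
\end{align*}
This is bounded, locally uniformly in $\rho$, so we may differentiate under the expectation. It is also odd in $b$. We integrate against the density $g(x,\tau)$ of Lemma \ref{median}, substitute $y=t-\tau$ and $b=y+2x$, and combine $b$ with $-b$. The result is
\begin{equation}
\psi'(\rho)=\int_0^t\!\int_0^\infty\kappa_\rho(y,b)\left\{g\Big(\frac{b-y}2,t-y\Big)-g\Big(-\frac{b+y}2,t-y\Big)\right\}db\,dy. \label{derivative}
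\end{equation}
In the interior of the range of integration $\kappa_\rho\geq0$ and $|b-y|<b+y$. The expression in braces is thus positive by Lemma \ref{median}, and $\psi'(\rho)\geq0$. This proves the theorem.

We record one further consequence for use below. The function $\psi$ is smooth and even on $(-1,1)$, and $\kappa_\rho(y,b)/\rho$ has a positive limit as $\rho\downarrow0$ for $b,y>0$. Fatou's lemma applied to \eqref{derivative} therefore gives
\begin{equation}
\psi''(0)>0\qquad\text{for even }K\geq4. \label{strict}
\end{equation}

\subsection*{Proof of Theorem 3}
\emph{(a)} Suppose $\pi_1>1/2$. For small $\delta>0$, define $r\in\mathcal R$ by $r_1=1-\delta(1-\pi_1)/\pi_1$ and $r_a=1+\delta$ for $a>1$. For $0\neq c\in\cH$, the Cauchy--Schwarz inequality gives $c_1^2\leq(1-\pi_1)\sum_{a>1}c_a^2/\pi_a$. Hence
\[
Var(c^TX_r)-Var(c^TX_{\mathbf 1})\geq\delta\left\{1-\frac{(1-\pi_1)^2}{\pi_1^2}\right\}\sum_{a>1}\frac{c_a^2}{\pi_a}>0.
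\]
So for some $\lambda>1$, $X_r$ is distributed as $\lambda X_{\mathbf 1}$ plus an independent centred normal vector. Anderson's inequality \cite{anderson} states that translating a symmetric convex set cannot increase its probability under a centred normal law. It gives $P(X_r\in C)\leq P(\lambda X_{\mathbf 1}\in C)<P(X_{\mathbf 1}\in C)$, so \eqref{robust} fails.

\emph{(b)} The first claim was established in the proof of Theorem \ref{main}. For the second, consider equal randomisation with any $K$. Taking $r=Ke_a$ in \eqref{robust} shows that $C$ contains $\pm Kz_{1-\alpha/2}Je_a$. By \eqref{hull} it then contains $\{D\leq Kz_{1-\alpha/2}\}$.

When $K=3$, $D$ is the range and $X_{\mathbf 1}=\sqrt3JZ$. Robustness at the 5\% level would therefore require the range of three standard normal variables to be below $\sqrt3z_{0.975}=3.39$ with probability at most $0.95$. The 95\% point of that range is $3.31$, so this is impossible.

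\emph{(c)} We perturb the acceptance region of $D$ so that the homoscedastic configuration remains least favourable. Put $w_a=\pi_ar_a$. Then $w$ ranges over the probability simplex, the limit in \eqref{limit} is
\[
X=\sum_a\sqrt{w_a}\,Z_aJe_a/\pi_a,
\]
and the working model corresponds to $w=\pi$. Let $\pi^0=(1/K,\dots,1/K)$, and let $t_0$ be the limiting level $\alpha$ critical value of $D$ under $\pi^0$.

By \eqref{hull}, the coordinate $x_a$ has its maximum and minimum over $\{x\in\cH:D(x)\leq t\}$ only at the vertices $\pm tJe_a$. For $t$ near $t_0$ and small $m_1,\dots,m_K\geq0$, let $C_{t,m}$ be obtained from this polytope by bounding each $|x_a|$ so as to remove a cap of volume $m_a$ at each of these two vertices. The caps are disjoint and shrink to the vertices as $m\to0$. The set $C_{t,m}$ is the unit ball of a norm which depends continuously on $(t,m)$. Let
\[
\Psi(w;\pi,t,m)=P(X\in C_{t,m}).
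\]
The boundary of $C_{t,m}$ has probability zero, so $\Psi$ is jointly continuous, including on the boundary of the simplex. For $w$ near $\pi^0$, $X$ has a smooth density on $\cH$, so the first two derivatives of $\Psi$ in $w$ are jointly continuous there as well.

First consider $(\pi,t,m)=(\pi^0,t_0,0)$. By symmetry, the Hessian of $\Psi$ along the simplex at $w=\pi^0$ is a multiple of the identity, and by \eqref{strict} the multiple is positive. For any $w\neq\pi^0$ and small $\delta>0$, Theorem \ref{ineq} then gives
\[
\Psi(w)\geq\Psi\big(\pi^0+\delta(w-\pi^0)\big)>\Psi(\pi^0).
\]
By continuity and compactness, there is therefore a ball $\mathcal B$ about $\pi^0$ in the simplex such that, for all $(\pi,t,m)$ near $(\pi^0,t_0,0)$, the function $\Psi$ is convex on $\mathcal B$ and exceeds its value at $w=\pi$ everywhere outside $\mathcal B$. For such $(\pi,t,m)$, if $w=\pi$ is a stationary point along the simplex then it is a global minimum. To verify \eqref{robust}, it thus suffices to find $(t,m)$ near $(t_0,0)$ with
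\begin{equation}
\Gamma(\pi,t,m):=J\nabla_w\Psi(w;\pi,t,m)\big|_{w=\pi}=0,\qquad\Psi(\pi;\pi,t,m)=1-\alpha. \label{solve}
\end{equation}

By symmetry $\Gamma(\pi^0,t,0)=0$. At $w=\pi=\pi^0$, the density $p$ of $X$ satisfies
\[
\frac{\partial p(x)}{\partial w_b}=\tfrac12p(x)\{x_b^2-(K-1)\}.
\]
At $x=\pm tJe_a$ we have $x_b^2=t^2\{(1-2/K)1_{\{a=b\}}+1/K^2\}$. Subtracting the contributions of the $2K$ caps gives
\[
\Gamma(\pi^0,t,m)=-t^2(1-2/K)\,p(tJe_1)\,Jm+o(|m|),
\]
uniformly for $t$ near $t_0$, where $|\cdot|$ is the Euclidean norm. The coefficient of $Jm$ is strictly negative because $K>2$.

Now put $m=\gamma(\mathbf 1+z)$, with $z\in\cH$ and $|z|\leq1$, and let $|t-t_0|\leq\delta$. Choose first $\delta>0$, then $\gamma>0$, and then $|\pi-\pi^0|$ sufficiently small. Then $-z^T\Gamma>0$ whenever $|z|=1$. Also $\Psi(\pi;\pi,t,m)-(1-\alpha)$ is negative at $t=t_0-\delta$ and positive at $t=t_0+\delta$. The continuous vector field
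\[
(z,t)\mapsto\big(-\Gamma(\pi,t,m),\ \Psi(\pi;\pi,t,m)-(1-\alpha)\big)
\]
therefore points outwards on the boundary of this cylinder. By Brouwer's fixed point theorem it has a zero, which solves \eqref{solve}. The norm with unit ball $C_{t,m}$ is then robust at level $\alpha$.

\end{document}
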